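# STOCHASTIC PROGRAMS WITH FIXED RECOURSE: A SHORT PRIMAL DERIVATION OF THE EQUIVALENT CONVEX PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wets (1974) showed that a two-stage linear stochastic program with fixed recourse, whose data satisfy a weak covariance condition, is equivalent to a well-behaved convex program. Three notions of induced feasibility define the same closed convex set, and on this set the objective is either identically −∞ or finite, convex and Lipschitz. We give a short self-contained proof. It uses one compactness argument and one penalty formula, and no linear programming duality, basic solutions or structure theory of polyhedra. Feasibility is treated in § 4 and the objective in § 5. In § 6 we deduce stability when the induced constraints are polyhedral and the optimal value is finite, and attainment without a duality gap when the feasible set is nonempty and bounded.

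## 1. Introduction

The central result of Wets (1974) describes the deterministic equivalent of a stochastic program with fixed recourse. It is given there in several pieces. Theorem 4.1, Corollary 4.5 and the first assertion of Theorem 4.7 concern the feasibility region. Theorems 7.6 and 7.7 concern the objective, and Theorems 8.4 and 8.11 draw the consequences for duality. We collect these in Theorem 3.3 below and prove them together. The other topics of that survey, such as algorithms, criteria for polyhedrality and differentiability, are not considered.

The original argument covers the recourse cone by simplicial cones and partitions the sample space accordingly. It then invokes the basis decomposition theorem of Walkup and Wets (1969a), and it quotes measurability and a stability lemma from other papers.

The shortest later treatment known to us is in Shapiro, Dentcheva and Ruszczyński (2009), Props. 2.6 and 2.7. They write the recourse cost, by linear programming duality, as the support function of the dual polyhedron. They compare that polyhedron with its recession cone by the error bound of Hoffman (1952), and identify the polar of this cone with the set of feasible right-hand sides. The duality theorem, polarity and Hoffman's bound all have to be established beforehand.

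The proof below never forms the dual of the recourse problem. It has two steps.

1. A nonnegative vector can be corrected to satisfy a solvable system of recourse constraints by a move bounded by a fixed multiple of its residual. This is a form of Hoffman's bound, and we prove it in one paragraph from the Bolzano–Weierstrass theorem.
2. The recourse equations can therefore be replaced by a penalty. Measurability, convexity, the Lipschitz estimate, an integrable majorant and the alternative "finite or −∞" are all read off the penalized formula.

The first step also shows that the recourse cone is closed and, applied to the first stage, gives stability. No theorem of linear programming is quoted. The only result we use beyond elementary analysis is the separation of disjoint convex sets, and only in § 6.

The theorem is due to Wets, and the individual devices have antecedents, which are credited where they appear. Our contribution is the shorter derivation.

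## 2. Statement of the problem

Let $A$, $b$ and $W$ be fixed, of sizes $m\times n$, $m\times 1$ and $\bar m\times\bar n$. No assumption is made on their ranks. Let $\xi=(c,q,p,T)$ be random, with blocks of sizes $1\times n$, $1\times\bar n$, $\bar m\times1$ and $\bar m\times n$. The problem is

$$
\text{minimize } Z(x)=E\{cx+Q(x,\xi)\}\quad\text{subject to } Ax=b,\ x\ge0, \tag{2.1}
$$

where

$$
Q(x,\xi)=\inf\{qy \mid Wy=p-Tx,\ y\ge0\}.
$$

We keep the conventions of Wets (1974). An empty infimum is $+\infty$. An expectation is $+\infty$ whenever the positive part of the integrand has infinite integral, and otherwise has its usual value in $[-\infty,+\infty)$. The measurability of $Q(x,\cdot)$ is proved in § 5.

**Definition 2.2.** The *weak covariance condition* holds if all the variables $c_j$, $q_jp_i$ and $q_jt_{ik}$ are integrable, where $T=(t_{ik})$.

We write $\|\cdot\|$ for the Euclidean norm of the entries of a vector or matrix. It is at most the sum of their absolute values, so the condition gives

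$$
E\,\|q\|\,\|p\|<\infty,\qquad E\,\|q\|\,\|T\|<\infty. \tag{2.3}
$$

None of $q$, $p$, $T$ need be integrable by itself. Neither feasibility nor boundedness of the recourse problems is assumed.

## 3. The deterministic equivalent program

Put $\bar c=Ec$ and $\mathcal Q(x)=EQ(x,\xi)$. Since $c$ is integrable, (2.1) becomes

$$
\text{minimize } Z(x)=\bar cx+\mathcal Q(x)\quad\text{over } K_1=\{x\mid Ax=b,\ x\ge0\}. \tag{3.1}
$$

Let $\operatorname{pos}W=\{Wy\mid y\ge0\}$. Let $\tilde\Xi$ be the support of $\xi$, that is, the smallest closed set of probability one. The constraints which the second stage induces on $x\in R^n$ can be understood in three ways:

$$
\begin{aligned}
K_2^\mu&=\{x\mid p-Tx\in\operatorname{pos}W\text{ almost surely}\},\\
K_2^p&=\{x\mid p-Tx\in\operatorname{pos}W\text{ for all }\xi\in\tilde\Xi\},\\
K_2^s&=\{x\mid \mathcal Q(x)<+\infty\}.
\end{aligned}
$$

Write $K_2=K_2^\mu$, $P=\{x\in K_2\mid x\ge0\}$ and $K=K_1\cap K_2$. Let $\alpha$ be the value of (3.1). The dual obtained by perturbing $b$ has the value

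$$
\beta=\sup_\pi\ \inf_{x\in P}\ \{Z(x)+\pi(b-Ax)\}\le\alpha. \tag{3.2}
$$

The program is *dualizable* if $\beta=\alpha$. It is *stable* if, in addition, the supremum is attained.

**Theorem 3.3** (Wets). *Suppose that the weak covariance condition holds.*

(a) *$K_2^\mu=K_2^p=K_2^s$, and this set is closed and convex. In the definition of $K_2^p$ one may equally use the support of the marginal distribution of $(p,T)$.*

(b) *Either $Z\equiv-\infty$ on $K_2$, or $Z$ agrees on $K_2$ with a finite convex function on $R^n$ having the Lipschitz constant*

$$B=\|\bar c\|+\kappa\,E\,\|q\|\,\|T\|,$$

*where $\kappa$ depends only on $W$.*

(c) *If $\alpha$ is finite and $K_2$, or merely $P$, is a polyhedron, then (3.1) is stable.*

(d) *If $K$ is nonempty and bounded, then the infimum in (3.1), which may be $-\infty$, is attained, and (3.1) is dualizable.*

In (c) the polyhedral hypothesis bears on the set over which the dual is formed. Theorem 8.11 of Wets (1974) has to be read in this way, since polyhedrality of $K_1\cap K_2$ alone is not enough (Example 6.2).

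## 4. Feasibility region

The following lemma is a form of the bound of Hoffman (1952). The closest proofs we know are in Dadush, Natura and Végh (2020), § 3, and Ekbatani, Natura and Végh (2021), § 6. They obtain explicit constants from sign-consistent decompositions into circuits. We need no explicit constant, and a single limiting direction then replaces the decomposition. Stepping back from a point of least norm along such a direction is a familiar device in existence theorems; see Bertsekas and Tseng (2007).

**Lemma 4.1.** *For every matrix $W$ there is a constant $\kappa>0$ with the following property. Given $y\ge0$ and $t\in\operatorname{pos}W$, there is $y'\ge0$ such that*

$$
Wy'=t,\qquad \|y'-y\|\le\kappa\,\|t-Wy\|.
$$

*Proof.* Take for $y'$ a point nearest to $y$ in the nonempty closed set $\{y'\ge0\mid Wy'=t\}$, and call $z=y'-y$ a *shortest correction*. We need $\|z\|\le\kappa\|Wz\|$ for all shortest corrections, whatever $y$ and $t$ may be. If no $\kappa$ works, there are shortest corrections $z^k$ with $\|z^k\|>k\|Wz^k\|$. Along a subsequence, $z^k/\|z^k\|$ tends to a unit vector $d$ with $Wd=0$. Some member $z=y'-y$ of the subsequence therefore has $z_jd_j>0$ whenever $d_j\ne0$. For small $\varepsilon>0$, each $z_j-\varepsilon d_j$ lies between $0$ and $z_j$, and $\|z-\varepsilon d\|<\|z\|$. Thus $y'-\varepsilon d$ lies coordinatewise between $y$ and $y'$, so it is nonnegative. It is mapped to $t$ by $W$ and is nearer to $y$ than $y'$ is, a contradiction. ∎

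**Corollary 4.2.** *The convex cone $\operatorname{pos}W$ is closed.*

*Proof.* Let $t^k\in\operatorname{pos}W$ tend to $t$. The lemma with $y=0$ gives a bounded sequence $y^k\ge0$ with $Wy^k=t^k$. Any cluster point of it is a nonnegative solution of $Wy=t$. ∎

**Proposition 4.3.** *$K_2^\mu=K_2^p$, whether $K_2^p$ is defined by the support of $\xi$ or by that of $(p,T)$. This set is closed and convex.*

*Proof.* For fixed $x$, the condition $p-Tx\in\operatorname{pos}W$ defines a closed set of values of $\xi$, and also of $(p,T)$. A closed set has probability one exactly when it contains the support, which proves the equality. For fixed $(p,T)$, the same condition defines a closed convex set of values of $x$, and $K_2^p$ is an intersection of such sets. ∎

The remaining equality $K_2=K_2^s$ will come out of the study of the objective.

## 5. The objective function

With $\kappa$ from Lemma 4.1, define for all $q$ and all $t\in R^{\bar m}$

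$$
V(q,t)=\inf_{y\ge0}\ \{\,qy+\kappa\|q\|\,\|t-Wy\|\,\}\ \in[-\infty,+\infty). \tag{5.1}
$$

This is an exact penalty in the manner of Clarke (1983), Prop. 2.4.3. It is also the Pasch–Hausdorff envelope of the recourse cost [Rockafellar and Wets (1998), Chap. 9]. Its advantage here is that the set over which we minimize no longer depends on the data.

**Proposition 5.2.**

(i) *If $t\in\operatorname{pos}W$, then $V(q,t)=\inf\{qy\mid Wy=t,\ y\ge0\}$.*

(ii) *$V$ is Borel measurable in $(q,t)$ and convex in $t$.*

(iii) *$V(q,t)\le V(q,t')+\kappa\|q\|\,\|t-t'\|$ for all $t,t'$.*

(iv) *$V(q,0)$ is $0$ or $-\infty$.*

*Proof.* (i) Restricting (5.1) to solutions of $Wy=t$ gives "$\le$". Conversely, for any $y\ge0$, Lemma 4.1 provides a solution $y'\ge0$ with $qy'\le qy+\kappa\|q\|\,\|t-Wy\|$.

(ii) The expression in braces is continuous in $(q,t)$, so its infimum is upper semicontinuous. It is jointly convex in $(y,t)$, so its infimum over $y\ge0$ is convex in $t$.

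(iii) This is the triangle inequality.

(iv) For $t=0$ the expression in braces is positively homogeneous in $y$ and vanishes at $y=0$. ∎

*Proof of Theorem* 3.3(a), (b). By (i),

$$
Q(x,\xi)=\begin{cases}V(q,p-Tx)&\text{if }p-Tx\in\operatorname{pos}W,\\ +\infty&\text{otherwise,}\end{cases}
$$

so $Q$ is Borel measurable by (ii) and Corollary 4.2. By (iii) and (iv),

$$
V(q,p-Tx)\le\kappa\|q\|\,\|p-Tx\|,
$$

and the right side is integrable by (2.3). Hence

$$
F(x)=\bar cx+E\,V(q,p-Tx)<+\infty\qquad\text{for every }x\in R^n.
$$

If $x\in K_2$, then $Z(x)=F(x)$. If $x\notin K_2$, then $Q(x,\xi)=+\infty$ with positive probability, so $Z(x)=+\infty$. Thus $K_2^s=K_2$, and Proposition 4.3 completes (a).

Suppose that $V(q,0)=-\infty$ with positive probability. On that event $V(q,\cdot)\equiv-\infty$ by (iii), so $F\equiv-\infty$.

Otherwise $V(q,0)=0$ almost surely. Then (iii) also gives $V(q,p-Tx)\ge-\kappa\|q\|\,\|p-Tx\|$ almost surely, so $F$ is finite. It is convex by (ii). Finally, by (iii),

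$$
|V(q,p-Tx)-V(q,p-Tx')|\le\kappa\|q\|\,\|T\|\,\|x-x'\|\quad\text{almost surely},
$$

and taking expectations yields $|F(x)-F(x')|\le B\|x-x'\|$. ∎

*Remark.* Lemma 4.1 is no stronger than the theorem requires, because it follows from (b). Take deterministic data with $c=0$, first-stage variable $x=(y,t)$, and recourse problem

$$
\min\Big\{\sum_j(s_j^++s_j^-)\ \Big|\ y'-s^++s^-=y,\ \ Wy'=t,\ \ y',s^+,s^-\ge0\Big\}.
$$

Then $Z(y,t)$ is the $\ell_1$ distance from $y$ to $\{y'\ge0\mid Wy'=t\}$, and $Z(y,Wy)=0$ for $y\ge0$. The Lipschitz property gives $Z(y,t)\le B\|t-Wy\|$ for $y\ge0$ and $t\in\operatorname{pos}W$. So every proof of (b) also proves Hoffman's bound.

## 6. Regularity properties of the equivalent program

Wets (1974) obtains stability from a theorem of Walkup and Wets (1969b) on Lipschitz convex functions over polyhedra. We penalize the first-stage equations instead, and convert the penalty into a multiplier. The conversion is the classical argument that a value function of bounded steepness has a nonvertical support [Gale (1967)].

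**Lemma 6.1.** *Let $f$ be finite and convex on a nonempty convex set $S\subset R^n$, and let $L\ge0$ and $\gamma$ be real numbers. If $f(x)+L\|b-Ax\|\ge\gamma$ on $S$, then there is a vector $\pi$ such that $f(x)+\pi(b-Ax)\ge\gamma$ on $S$.*

*Proof.* The convex set $\{(b-Ax,r)\mid x\in S,\ r\ge f(x)-\gamma\}$ does not meet the open convex cone $\{(u,r)\mid r<-L\|u\|\}$. By separation, some linear form $\pi u+\rho r$ is nonnegative on the set and negative on the cone. The cone contains $(0,-1)$, so $\rho>0$. Normalize $\rho=1$ and take $r=f(x)-\gamma$. ∎

*Proof of Theorem* 3.3(c). Since $\alpha$ is finite, $K$ is nonempty and the second alternative of (b) holds. Write $P=\{x\ge0\mid Gx\le h\}$ and consider the solvable system

$$
\begin{pmatrix}A&0\\ G&I\end{pmatrix}\begin{pmatrix}x'\\ s'\end{pmatrix}=\begin{pmatrix}b\\ h\end{pmatrix},\qquad x',s'\ge0.
$$

Let $\kappa'$ be the constant of Lemma 4.1 for its matrix. For $x\in P$, the nonnegative vector $(x,h-Gx)$ has residual $(b-Ax,0)$. Hence some $x'\in K$ satisfies $\|x'-x\|\le\kappa'\|b-Ax\|$, and

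$$
\alpha\le Z(x')\le Z(x)+B\kappa'\|b-Ax\|.
$$

Lemma 6.1 with $S=P$ and $\gamma=\alpha$ gives a vector $\pi$ attaining the value $\alpha$ in (3.2). ∎

*Proof of Theorem* 3.3(d). If $Z\equiv-\infty$ on $K_2$, then $\beta=\alpha=-\infty$ and every point of $K$ attains this value. Otherwise $Z$ is continuous on $K_2$ and attains $\alpha$ at some point $x^0$ of the compact set $K$.

Fix $\gamma<\alpha$ and an open ball $U$ containing $K$. The set

$$
D=(P\cap\partial U)\ \cup\ \{x\in P\cap\overline U\mid Z(x)\le\gamma\}
$$

is compact and does not meet $K$. On $D$, therefore, $Z$ is bounded and $\|b-Ax\|$ is bounded away from zero. Choose $L\ge0$ so that $g(x)=Z(x)+L\|b-Ax\|$ exceeds $\alpha$ on $D$. Then $g>\gamma$ on $P\cap\overline U$.

If $x\in P$ lies outside $\overline U$, the segment from $x^0$ to $x$ meets $P\cap\partial U$, where $g>\alpha=g(x^0)$. Convexity gives $g(x)>\alpha$. Thus $g\ge\gamma$ on $P$, and Lemma 6.1 yields $\beta\ge\gamma$. Let $\gamma$ increase to $\alpha$. ∎

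The last example explains the form of the hypothesis in (c).

**Example 6.2.** Let $n=2$, $W=(1)$, $q=0$ and $c=(1,0)$. With $\theta$ uniform on $[0,2\pi]$, put

$$
T=(\cos\theta,\ \sin\theta),\qquad p=1+\cos\theta+\sin\theta.
$$

Then $K_2=P$ is the closed unit disk centered at $(1,1)$, and $Z(x)=x_1$ on it. Take $x_2=0$ as the equation $Ax=b$. The set $K=\{(1,0)\}$ is a polyhedron and $\alpha=1$. For every $\pi$, however,

$$
\inf_{x\in P}\,(x_1-\pi x_2)=1-\pi-\sqrt{1+\pi^2}<1.
$$

The program is dualizable, as (d) predicts, but it is not stable.

When $\alpha$ is finite and only $K$ is known to be polyhedral, stability does hold once the constraints are rewritten in finite linear form. Choose any $S=\{x\ge0\mid Gx\le h\}$ with $K=\{x\in S\mid Ax=b\}$. The proof of (c) applies unchanged with $S$ in place of $P$ and the function $F$ of § 5 in place of $Z$. Since $Z\ge F$ everywhere, the resulting multiplier also serves for $Z$ on $S$.
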